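\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stepsizes for Fast Distributed Coordinate Descent:\\ A Proof by Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the stepsize theorem of Fercoq, Qu, Richt\'arik and Tak\'a\v{c} for the distributed coordinate descent method Hydra$^2$, with the same hypotheses and constants. Every computer samples a fixed number of coordinates, so the terms of a sampled sum can be centered without changing its variance. The stepsizes follow from this observation and one application of the Cauchy--Schwarz inequality. We also prove the accompanying $O(1/k^2)$ rate directly, so that the whole guarantee is self-contained.
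\end{abstract}

\noindent\textbf{Keywords:} Stepsizes, distributed coordinate descent, stratified sampling.

\section{Introduction}

The subject of this note is the distributed solution of the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} L(x):=f(x)+R(x),\qquad R(x)=\sum_{i=1}^d R_i(x^i).
\end{equation}
Here $x^i$ is coordinate $i$ of $x$, the functions $R_i:\R\to\R\cup\{+\infty\}$ are convex, and $f$ is convex and differentiable. The curvature of $f$ is controlled by a matrix $\bA\in\R^{n\times d}$ with no zero row or column:
\begin{equation}\label{eq:smooth}
f(x+h)\le f(x)+f'(x)^\top h+\tfrac12\|\bA h\|^2,\qquad x,h\in\R^d.
\end{equation}

For this problem, Fercoq, Qu, Richt\'arik and Tak\'a\v{c} \cite{FQRT} introduced Hydra$^2$, which combines the sampling of Hydra \cite{Hydra} with the acceleration of APPROX \cite{APPROX}. Their main theorem (Theorem~\ref{thm:steps} below) supplies admissible \emph{stepsizes} that can be computed in one pass over $\bA$. Its proof uses a matrix identity from \cite{Hydra} and two generalized eigenvalue problems for each row of $\bA$. Qu and Richt\'arik \cite{QR2} later recovered the result within a spectral theory of arbitrary samplings. The other theorem in \cite{FQRT} (Theorem~\ref{thm:rate} below), which is deduced there from \cite{APPROX}, says that admissible stepsizes give an $O(1/k^2)$ \emph{rate}.

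We obtain the stepsize theorem by \emph{centering a scalar random sum}. The entire argument is in Section~\ref{sec:steps}, which needs only the definition of the sampling and the statement of Assumption~\ref{ass:eso}. Independently of it, Section~\ref{sec:rate} shortens the proof of the rate. Neither proof relies on a result from the papers above. Section~\ref{sec:compare} describes what is saved and where the ideas come from.

\section{The Algorithm}\label{sec:algo}

Let $d=cs$, and split $\{1,\dots,d\}$ into blocks $\pP_1,\dots,\pP_c$ of size $s$, one for each computer. Fix an integer $1\le\tau\le s$. The \emph{distributed sampling} $\hat S$ is the union of $c$ independent sets, the $l$th of which is uniform among the $\tau$-element subsets of $\pP_l$. Each coordinate lies in $\hat S$ with probability
\[
p:=\tau/s=\E[|\hat S|]/d.
\]
For $h\in\R^d$, the vector $h^S$ agrees with $h$ on $S$ and vanishes elsewhere.

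Hydra$^2$ takes a point $z_0$ with $L(z_0)<\infty$ and a diagonal matrix $\bD$ of positive \emph{stepsize parameters}. Write $\|h\|_\bD^2=h^\top\bD h$. Starting from $x_0=z_0$, $u_0=0$ and $\theta_0=p$, iteration $k$ draws an independent copy $S_k$ of $\hat S$ and sets
\begin{align*}
y_k&=\theta_k^2u_k+z_k,\\
\bar z_k&=\argmin_z\Big\{\Phi_k(z):=f'(y_k)^\top(z-z_k)+\tfrac{\theta_k}{2p}\|z-z_k\|_\bD^2+R(z)\Big\},\\
z_{k+1}&=z_k+(\bar z_k-z_k)^{S_k},\\
u_{k+1}&=u_k-\big(\tfrac1{\theta_k^2}-\tfrac1{p\theta_k}\big)(z_{k+1}-z_k),\\
x_{k+1}&=\theta_k^2u_{k+1}+z_{k+1},\qquad
\theta_{k+1}=\tfrac12\Big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\Big).
\end{align*}
This is Algorithm~1 of \cite{FQRT} in vector form. Since $\Phi_k$ is separable, an implementation computes $\bar z_k^i$ only for $i\in S_k$. The method presupposes that the minimizers exist, as they do when the $R_i$ are closed.

\section{Convergence rate}\label{sec:rate}

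We call $\bD$ \emph{admissible} if it satisfies the expected separable overapproximation inequality of Richt\'arik and Tak\'a\v{c} \cite{PCDM}.

\begin{assump}[ESO]\label{ass:eso}
For every $x,h\in\R^d$,
\begin{equation}\label{eq:eso}
\E[f(x+h^{\hat S})]\le f(x)+p\big(f'(x)^\top h+\tfrac12\|h\|_\bD^2\big).
\end{equation}
\end{assump}

\begin{thm}[\cite{APPROX,FQRT}]\label{thm:rate}
Suppose that Assumption~\ref{ass:eso} holds and that $x_*$ solves \eqref{eq:problem}. Put
\[
C_1=(1-p)(L(x_0)-L(x_*)),\qquad C_2=\tfrac12\|x_0-x_*\|_\bD^2.
\]
Then for each $k\ge1$,
\begin{equation}\label{eq:rate}
\E[L(x_k)-L(x_*)]\le\frac{C_1+C_2}{(1+p(k-1)/2)^2}.
\end{equation}
If moreover $\epsilon>0$, $0<\rho<1$ and $k\ge\frac{2s}{\tau}\big(\sqrt{(C_1+C_2)/(\rho\epsilon)}-1\big)+1$, then
\[
\Prob(L(x_k)-L(x_*)\le\epsilon)\ge1-\rho.
\]
\end{thm}

\begin{proof}
Let $w_k=1/\theta_k$ and $W_k=w_k^2-w_k$. The relation $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$ gives
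\begin{equation}\label{eq:w}
W_{k+1}=w_k^2=W_k+w_k,\qquad
w_{k+1}-w_k=\tfrac{w_{k+1}}{w_{k+1}+w_k}\in[\tfrac12,1],
\end{equation}
so $w_k\ge 1/p+k/2$. As $u_k=W_k(x_k-z_k)$ for all $k\ge0$, the updates imply
\begin{equation}\label{eq:xy}
y_k=(1-\theta_k)x_k+\theta_kz_k,\qquad
x_{k+1}=y_k+\tfrac{\theta_k}{p}(z_{k+1}-z_k).
\end{equation}
Let $\E_k$ denote expectation given $S_0,\dots,S_{k-1}$, and let $V(z)=\frac12\|z-x_*\|_\bD^2$. The functions $R$ and $V$ are separable and are finite at all $z_k$ and $\bar z_k$. Each coordinate is replaced with probability $p$, so
\begin{equation}\label{eq:sep}
\phi(\bar z_k)=\E_k\big[\phi(z_k)+\tfrac1p(\phi(z_{k+1})-\phi(z_k))\big],\qquad\phi\in\{R,V\}.
\end{equation}

\emph{The loss.} We use, in turn, \eqref{eq:eso} at $y_k$ with $h=\frac{\theta_k}{p}(\bar z_k-z_k)$, the strong convexity of $\Phi_k$, and the convexity of $f$:
\begin{align*}
\E_k[f(x_{k+1})]+\theta_kR(\bar z_k)
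&\le f(y_k)+\theta_k\Phi_k(\bar z_k)\\
&\le f(y_k)+\theta_k\Phi_k(x_*)-\tfrac{\theta_k^2}{p}V(\bar z_k)\\
&\le(1-\theta_k)f(x_k)+\theta_kL(x_*)+\tfrac{\theta_k^2}{p}\big(V(z_k)-V(\bar z_k)\big).
\end{align*}
The last step rests on $f(y_k)+\theta_kf'(y_k)^\top(x_*-z_k)\le f((1-\theta_k)x_k+\theta_kx_*)$. Multiply by $w_k^2$, apply \eqref{eq:sep} to $V$, take expectations and sum. By \eqref{eq:w} the sum telescopes, and since $V\ge0$,
\begin{equation}\label{eq:loss}
W_k\E[f(x_k)]+\sum_{m=0}^{k-1}w_m\E[R(\bar z_m)]\le W_0f(x_0)+(W_k-W_0)L(x_*)+C_2/p^2.
\end{equation}

\emph{The regularizer.} Summing \eqref{eq:xy} with the same multipliers gives
\begin{equation}\label{eq:average}
W_kx_k=W_0z_0+\sum_{m=0}^{k-1}w_m\big(z_m+\tfrac1p(z_{m+1}-z_m)\big).
\end{equation}
On the right, $z_0$ has coefficient $w_0^2-w_0/p=0$ and $z_k$ has coefficient $w_{k-1}/p$. For $0<m<k$, the coefficient of $z_m$ is $w_m-(w_m-w_{m-1})/p\ge w_m-1/p\ge0$. The coefficients add up to $W_k$. By Jensen's inequality, $W_kR(x_k)$ is therefore at most the right side of \eqref{eq:average} with each $z_m$ replaced by $R(z_m)$. In view of \eqref{eq:sep},
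\begin{equation}\label{eq:reg}
W_k\E[R(x_k)]\le W_0R(x_0)+\sum_{m=0}^{k-1}w_m\E[R(\bar z_m)].
\end{equation}

Add \eqref{eq:loss} and \eqref{eq:reg}. Since $W_0=(1-p)/p^2$ and $W_k=w_{k-1}^2\ge(1/p+(k-1)/2)^2$, we obtain \eqref{eq:rate}. Markov's inequality gives the last claim.
\end{proof}

\section{Stepsizes by Centering}\label{sec:steps}

Suppose that row $j$ of $\bA$ has $\omega_j$ nonzero entries and that its support meets $\omega_j'$ blocks. Set
\[
s_1=\max\{1,s-1\},\qquad\gamma=1-\tfrac{\tau-1}{s_1}\in[0,1],
\]
and note that $\gamma(1-1/s)=1-p$, also when $s=1$. For $b\in\R^d$, write $b(\hat S)=\sum_{i\in\hat S}b^i$. We need one standard fact about sampling without replacement.

\begin{lemma}\label{lem:var}
For every $b\in\R^d$ we have $\Var b(\hat S)\le p\gamma\|b\|^2$.
\end{lemma}

\begin{proof}
The blocks are sampled independently, so it is enough to treat one of them. Its $s$ inclusion indicators each have variance $p(1-p)=p\gamma(1-1/s)$. Their covariance matrix has equal off-diagonal entries by symmetry, and zero row sums because the indicators add up to a constant. Hence it equals $p\gamma(I-\frac1s\one\one^\top)\preceq p\gamma I$.
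\end{proof}

We can now prove the main theorem of \cite{FQRT}.

\begin{thm}[\cite{FQRT}]\label{thm:steps}
If $f$ satisfies \eqref{eq:smooth}, then Assumption~\ref{ass:eso} holds with $\bD_{ii}=\sum_{j=1}^n\alpha_j^*\bA_{ji}^2$, where
\begin{equation}\label{eq:alpha}
\alpha_j^*=1+\frac{(\tau-1)(\omega_j-1)}{s_1}+\Big(\frac\tau s-\frac{\tau-1}{s_1}\Big)\frac{\omega_j'-1}{\omega_j'}\,\omega_j.
\end{equation}
\end{thm}

\begin{proof}
Fix $h$ and a row $j$. Put $a^i=\bA_{ji}h^i$ and $T=\sum_ia^i$. Let $U$ be the union of the blocks that meet the support of the row, and let $N=|U|=s\omega_j'$. Since $\frac\tau s-\frac{\tau-1}{s_1}=\frac\gamma s$, formula \eqref{eq:alpha} reads
\[
\alpha_j^*=\gamma+(p-\gamma/N)\,\omega_j.
\]
Center $a$ on $U$: the vector $b=a-\frac TN\one_U$ has $\|b\|^2=\|a\|^2-T^2/N$. Because $|\hat S\cap U|$ is constant, $a(\hat S)$ and $b(\hat S)$ have the same variance. Therefore
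\begin{equation}\label{eq:row}
\E[a(\hat S)^2]=p^2T^2+\Var b(\hat S)
\le p\big(\gamma\|a\|^2+(p-\gamma/N)T^2\big)
\le p\,\alpha_j^*\|a\|^2.
\end{equation}
The first inequality is Lemma~\ref{lem:var}. The second uses $pN\ge1\ge\gamma$ and the Cauchy--Schwarz bound $T^2\le\omega_j\|a\|^2$.

As $a(\hat S)$ is entry $j$ of $\bA h^{\hat S}$, summing over the rows gives $\E[\|\bA h^{\hat S}\|^2]\le p\|h\|_\bD^2$. Together with \eqref{eq:smooth} and $\E[h^{\hat S}]=ph$, this proves \eqref{eq:eso}.
\end{proof}

\begin{rem}
The same proof covers blocks of unequal sizes $s_l$, provided that every computer samples the same fraction $p$ of its block. Take $\gamma$ to be the largest of the numbers $1-(ps_l-1)/\max\{1,s_l-1\}$. Then \eqref{eq:row} holds with $\alpha_j^*=\gamma+(p-\gamma/|U|)\omega_j$.
\end{rem}

\begin{rem}
Suppose that the nonzeros of row $j$ are divided equally among its $\omega_j'$ blocks, and choose $h^i=1/\bA_{ji}$ on its support. Then $b$ sums to zero on each block and $T^2=\omega_j\|a\|^2$. Both inequalities in \eqref{eq:row} become equalities, so its constant is best possible for such a row.
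\end{rem}

\section{Comparison of old and new proofs}\label{sec:compare}

\subsection{The stepsize theorem}

The proof in \cite{FQRT} has three ingredients. The first is an identity imported from \cite{Hydra}, which expresses $\E[(h^{\hat S})^\top\mathbf Gh^{\hat S}]$ through a matrix $\mathbf G$, its diagonal part and its block diagonal part. The second is a lemma identifying $\omega_j$ and $\omega_j'$ as generalized eigenvalues of $\bA_{j:}^\top\bA_{j:}$ relative to those two parts. The third is a term-by-term estimate combining the two. In \cite{QR2}, the identity becomes a three-term formula for the matrix of joint inclusion probabilities (Lemma~3.3 there), and stepsizes come from normalized eigenvalues of its restrictions. Csiba and Richt\'arik \cite{CR} follow that route for one nonuniform draw per block.

Section~\ref{sec:steps} needs neither the three-term identity nor the eigenvalue characterizations. Once the mean is split off, there are no cross terms between computers to estimate. What remains is a variance bound for a single block, which does not involve $\bA$. Centering takes over the role of the Cauchy--Schwarz inequality across blocks in \cite{FQRT}, and $\omega_j'$ enters only through the size of $U$. The argument also explains the constant:
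\[
\alpha_j^*=\underbrace{p\,\omega_j}_{\text{squared mean}}+\underbrace{\gamma}_{\text{variance}}-\underbrace{\gamma\,\omega_j/(s\omega_j')}_{\text{gain from centering}}.
\]

The probabilistic ideas are classical. In survey sampling, $\hat S$ is a stratified sample with proportional allocation, $\gamma$ is the finite population correction, and the centering step says that variation within strata is at most total variation \cite[Chapter~5]{Cochran}. Zhao and Zhang \cite{ZZ} use stratification for stochastic gradient methods. For $\tau=1$, a bound by the squared mean plus an uncentered diagonal term appears in \cite[Lemma~D.1]{Qian}. Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT} use the moments of the number of sampled nonzeros to obtain a different ESO, for partially separable functions. Our contribution is to observe that centering on the blocks met by a row yields exactly \eqref{eq:alpha}.

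\subsection{The rate theorem}

The gain here is in bookkeeping. The one-step estimate is that of Fercoq and Richt\'arik \cite{APPROX}, who build on Tseng \cite{Tseng}. The idea of writing $x_k$ as a convex combination of $z_0,\dots,z_k$ is also theirs. They define the coefficients by a triangular recursion, establish their properties by induction, and carry a surrogate for $R(x_k)$ through the analysis. In Section~\ref{sec:rate}, the coefficients are read off from \eqref{eq:average} and Jensen's inequality is applied once, after summation. Averages with weights of this form also occur in primal-dual coordinate methods; see, for example, \cite{SWD}.

\end{document}
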